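# The Price of Compression in Federated Model Update Decomposition, and a Kronecker Sum That Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMUD (Li et al., 2025) saves communication in federated learning by training a factorized update of a frozen model and merging it periodically. We strengthen its convergence theorem. With both factors trained, we prove an $O(1/\sqrt{NT})$ rate for $N$ clients and $T$ iterations, with no assumption on the norms or singular values of the factors. We then determine how the decomposition affects the rate. For smooth sample losses, $k$-fold compression multiplies the smoothness constant by $P=1+k\min\{1,\rho/z\}$, where $z$ is the shorter side of the random factors and $\rho$ is a rank parameter of the loss. Matching lower bounds show that this price is sharp when the random factors are frozen. If per-example gradients have rank one, as in fully connected layers, the price is of order $k$ for low-rank decomposition and $\sqrt k$ for block-wise Kronecker decomposition. For a sum of $k$ Kronecker products it is constant, so the rate of uncompressed FedAvg is attained with $k$ times less communication in both directions.

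## 1 Introduction

In federated learning (FL), clients improve a shared model on their own data and a server combines their work (McMahan et al., 2017). Every round moves a model-sized message in each direction, and these messages often dominate the training time.

Li et al. (2025) shrink them with Model Update Decomposition (FedMUD). Clients learn an update $UV^\top$, which is periodically merged into the model and restarted from a random $U$. They also propose a block-wise Kronecker variant (BKD) and an aggregation-aware variant (AAD). Their Theorem 1 covers the low-rank version and gives the rate $O(T^{-(2-c)/2})$ for a fixed $c\in(1,2)$. It assumes bounded gradients, bounded factors, and a lower bound on the singular values of the factors. Later work obtains $O(1/\sqrt{NT})$ for training in a frozen random subspace (He et al., 2026; Zhu et al., 2026).

However, these later bounds deteriorate with the compression factor $k$. For example, the rate $O(\sqrt{k/R})$ of Ji et al. (2026) after $R$ rounds needs $k$ times more rounds for messages that are $k$ times shorter. We address three questions that this leaves open.

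*First, does FedMUD converge without assumptions on its factors?* It does, with **linear speedup**, for a suitable initialization scale. The same theorem covers BKD and AAD.

*Second, must $k$-fold compression cost $k$ times more rounds?* It need not. The cost depends on the shape of the random factors, and **Kronecker-Sum Decomposition (KSD)** makes it constant when per-example gradients have low rank.

*Third, is the advantage an artifact of the analysis?* It is not. We prove **matching lower bounds** for every shape of frozen factors.

Our contributions are as follows.

- Theorem 1 gives one convergence bound for low-rank decomposition, BKD, AAD and KSD, for any number of local steps and any reset interval.
- Corollary 1 shows that KSD has the rate of uncompressed FedAvg in every term, without error feedback, for smooth per-example losses with rank-one gradients.
- Theorem 2 shows that frozen low-rank factors and frozen BKD cannot achieve this rate, and that no linear decomposition drawn independently of the loss has a smaller price than a suitably sized KSD, up to a constant.

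The paper is theoretical and reports no experiments.

## 2 Preliminaries

We minimize $f=\frac1N\sum_{i=1}^N f_i$, where $f_i(w)=\mathbb E_\xi F_i(w,\xi)$ and $f(w^0)-\inf f\le\Delta$. The model $w=(W_l)_l$ is a list of matrices with Euclidean norm $\|w\|$. The spectral and nuclear norms of the layers give a dual pair of norms,
$$\|w\|_{\rm op}^2=\sum_l\|W_l\|_{\rm op}^2,\qquad \|w\|_*^2=\sum_l\|W_l\|_*^2 .$$

Training has $R$ rounds of $E$ local iterations, so $T=RE$. As in the original theorem, all clients take part in every round. The update is merged and reset every $S$ iterations, where $E$ divides $S$ and $S$ divides $T$. We call such a period a *cycle*. The default is $S=E$.

## 3 Methodology

### 3.1 Model Update Decomposition in Tile Form

Each compressed layer is cut into rectangular blocks, and the update of a block is
$$\sum_{j=1}^q V_j\otimes U_j,\qquad U_j\in\mathbb R^{z_1\times z_2}. \tag{1}$$
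The block is thus a grid of $z_1\times z_2$ *tiles*, each a linear combination of the *dictionary* $U_1,\dots,U_q$. We assume that all sizes divide evenly. Put
$$k=z_1z_2/q\ge1,\qquad z=\min\{z_1,z_2\},\qquad \bar z=\max\{z_1,z_2\}.$$
Then $V$ has $k$ times fewer entries than the block. Rank-$r$ decomposition of an $m\times n$ layer has shape $(z_1,z_2,q)=(m,1,r)$. BKD has shape $(\sqrt k,\sqrt k,1)$, up to a permutation of rows and columns.

At a reset, $V=0$ and $U=\alpha u$ for a scale $\alpha>0$. The entries of $\sqrt q\,u$ are independent and generated from a shared seed. They are uniform on $[-\sqrt3,\sqrt3]$, as in FedMUD, or random signs.

### 3.2 Kronecker-Sum Decomposition

By Lemma 1 below, a random dictionary satisfies
$$\sum_{j}\langle u_j,Y\rangle^2\le C_1\iota\Big(\|Y\|^2+\min\Big\{k\|Y\|^2,\ \frac kz\|Y\|_*^2\Big\}\Big)\quad\text{for all }Y \tag{2}$$
with probability at least $1-4e^{-\iota(q+\bar z)}$, for any $\iota\ge1$ and a universal $C_1$. So the dictionary amplifies a matrix of low rank by a factor of order $1+k/z$, instead of $k$. This favors large square tiles, which keep the compression factor fixed only if the dictionary grows.

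We call (1) with shape $(z,z,z^2/k)$ and frozen $U$ **Kronecker-Sum Decomposition**. Only $V$ and the seed are transmitted. For $z=k$ the dictionary has $k^3$ entries, whatever the layer size, and forming the update takes $k$ multiplications per weight.

### 3.3 Training and Aggregation

Clients run SGD with learning rate $\eta$ on both factors (*trained* $U$) or on $V$ alone (*frozen* $U$). Uncompressed layers use the learning rate $\eta\alpha^2$. The server changes each trainable parameter by $\lambda\ge1$ times the average change of the clients. FedMUD's averaging of the factors is the case $\lambda=1$. AAD is the sum of two independent frozen decompositions, which we scale by $1/\sqrt2$.

For frozen $U$ we also allow an optional *drift correction*, following SCAFFOLD (Karimireddy et al., 2020). At each reset, client $i$ averages $E$ fresh stochastic gradients with respect to $V$. During the cycle it subtracts this vector from its gradients and adds the mean over clients. This costs one extra compressed exchange per cycle.

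## 4 Convergence Analysis

**Notations.** Let $\bar w^t$ be the model recovered from the client-averaged factors at iteration $t$. Like Li et al., we bound
$$\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\|\nabla f(\bar w^t)\|^2.$$
The symbol $\lesssim$ hides universal constants.

**Assumption 1.** There are $L>0$, $\rho\ge1$ and a seminorm with $\|d\|_\circ^2\le L\min\{\|d\|^2,\rho\|d\|_{\rm op}^2\}$ such that
$$|\langle\nabla f_i(w)-\nabla f_i(w'),d\rangle|\le\|w-w'\|_\circ\|d\|_\circ\quad\text{for all }i,w,w',d.$$

**Assumption 2.** Samples are independent of each other and of the seeds. The noise $\nabla F_i(w,\xi)-\nabla f_i(w)$ has mean zero and variance at most $\sigma^2$. In addition, one of the following holds:

- (a) $\mathbb E\|\nabla F_i(w,\xi)-\nabla f_i(w)\|_*^2\le\rho\sigma^2$;
- (b) every $F_i(\cdot,\xi)$ satisfies the inequality of Assumption 1.

**Assumption 3.** $\frac1N\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le\zeta^2$ for all $w$.

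These conditions follow from the first two assumptions of Li et al. Take $\|\cdot\|_\circ=\sqrt L\|\cdot\|$ and let $\rho$ be the largest possible rank of a layer. Then Assumption 1 is ordinary smoothness and 2(a) is automatic, while bounded gradients imply Assumption 3. Often $\rho$ is far smaller.

**Proposition 1.** *Suppose every per-example loss has an $L$-Lipschitz gradient, of rank at most $\rho_0$ in every layer at every point. Then Assumption 1 and condition 2(b) hold with $\rho=2\rho_0$, for any minibatch size.*

In a fully connected network each per-example gradient is an outer product, so $\rho_0=1$. A convolution can have a larger $\rho_0$, up to the number of positions.

Define the *price of compression*
$$P=1+\min\{k,\ \rho k/z\}.$$
For a failure probability $\beta\in(0,1)$ and $b$ dictionaries per reset, let
$$\iota=\min\Big\{z_1z_2,\ 1+\frac{\ln(8bT/(S\beta))}{q+\bar z}\Big\}.$$
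This factor is bounded in $T$, and it is at most 2 unless $8bT/(S\beta)>e^{q+\bar z}$. If blocks have different shapes, each of $k$, $k/z$ and $\iota$ denotes its maximum over the blocks. With the universal constant $C_0$ of Lemma 2, put
$$\mathcal L=C_0\iota PL,\qquad \nu^2=\begin{cases}C_0\iota P\sigma^2&\text{under 2(a)},\\ 3\sigma^2&\text{under 2(b)}.\end{cases}$$

**Theorem 1.** *Under Assumptions 1–3, let $\gamma=\lambda\eta\alpha^2\le 1/(100S\mathcal L)$ and*
$$\varepsilon^2=\frac{\Delta}{\gamma T}+\frac{\gamma\mathcal L\nu^2}{N}+\frac{\gamma^2\mathcal L^2E^2}{\lambda^2}\Big(\zeta^2+\frac{\nu^2}{E}\Big).$$
*If $U$ is trained, let $\alpha^4\ge 52\lambda NR\,\varepsilon(\varepsilon+\sigma+\zeta)/(\beta\mathcal L^2)$. Then there is an event $\mathcal E$ of probability at least $1-\beta$ with $\mathbb E[\mathbf 1_{\mathcal E}\mathcal G_T]\le112\,\varepsilon^2$. For the best admissible $\gamma$,*
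$$\mathbb E[\mathbf 1_{\mathcal E}\mathcal G_T]\lesssim\sqrt{\frac{\mathcal L\Delta\nu^2}{NT}}+\frac{\mathcal L\Delta S}{T}+\Big(\frac{\mathcal L\Delta\sqrt{\zeta^2+\nu^2/E}}{\lambda R}\Big)^{2/3}. \tag{3}$$
*For frozen $U$, two further statements hold.*

1. *With drift correction, Assumption 3 is unnecessary and $\zeta^2$ is replaced by $\sigma^2/E$.*
2. *If sign dictionaries are drawn conditionally on (2) with $\iota=1$, the bounds hold with $\iota=1$ and $\Pr(\mathcal E)=1$.*

**Corollary 1.** *Suppose Proposition 1 applies with $\rho_0=1$, and Assumptions 2 and 3 hold. Then KSD with $z=q=k$ has $P\le3$. For $S=E$, $\lambda=1$ and $\iota\le2$,*
$$\mathbb E[\mathbf 1_{\mathcal E}\mathcal G_T]\lesssim\sqrt{\frac{L\Delta\sigma^2}{NT}}+\frac{L\Delta}{R}+\Big(\frac{L\Delta\sqrt{\zeta^2+\sigma^2/E}}{R}\Big)^{2/3}.$$

This follows by putting $\rho=2$ in (3). It is the rate of uncompressed FedAvg for $L$-smooth losses (Koloskova et al., 2020), and $k$ may be as large as the shorter side of the layers. The table gives the price for general $\rho$.

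| Decomposition | Shape $(z_1,z_2,q)$ | $P-1$ |
|---|---|---|
| Low-rank | $(m,1,m/k)$ | $k$ |
| BKD | $(\sqrt k,\sqrt k,1)$ | $\min\{k,\rho\sqrt k\}$ |
| KSD | $(k,k,k)$ | $\min\{k,\rho\}$ |
| KSD | $(k\rho,k\rho,k\rho^2)$ | $1$ |

**Remark 1.** Under the bounded-gradient assumption of Li et al., $\mathcal G_T$ is bounded. Taking $\beta=1/T$ then gives $\mathbb E\mathcal G_T=O((NT)^{-1/2}+T^{-2/3})$ for fixed $E$ and $S$, with both factors trained and $\lambda=1$. Their Assumptions 3 and 4, and smoothness of the factorized loss, are not needed. The condition on $\alpha$ can always be met by choosing $\gamma$, then $\alpha$, then $\eta$. It keeps $U$ near its initial value, so the theorem does not assert that training $U$ helps.

**Remark 2.** The original bound displays no factor $k$. Its proof uses $\|GV\|^2+\|G^\top U\|^2\ge\psi^2\|G\|^2$ for the gradient $G$ (their Lemma 1). For $r<\min\{m,n\}$ the left side vanishes for some $G\ne0$, whatever the singular values of $U$ and $V$. We do not use that lemma. Part (iii) of the next theorem shows that a factor $k$ is unavoidable for square layers under smoothness alone.

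**Theorem 2.** *Consider one $m\times n$ layer with $w^0=0$ and an integer $\rho\le n\le m$. Define $\Lambda$ according to how the model may differ from its value at the start of the cycle:*

- *(i) by an update (1) with frozen $U$ drawn independently of the loss: $\Lambda=P-1$;*
- *(ii) by an element of a $p$-dimensional subspace drawn for that cycle independently of the loss: $\Lambda=m\rho/p$;*
- *(iii) by any matrix of rank at most $r$: $\Lambda=\rho/r$.*

*Let $\Lambda\ge16$. There is a noiseless problem on which every such method, even one that knows $f$, has*
$$\mathbb E\mathcal G_T\ge\frac{L\Delta}{128}\min\Big\{1,\frac{\Lambda S}{T}\Big\}. \tag{4}$$
*In case (i), let also $T\ge\Lambda S$. For the method of Section 3 with $\lambda=1$, no drift correction and any constant $\gamma$, there is a problem with*
$$\mathbb E\mathcal G_T\ge\min\Big\{L\Delta,\sqrt{\frac{\Lambda L\Delta\sigma^2}{480NT}}\Big\}. \tag{5}$$
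*This also holds for the conditioned dictionaries of Theorem 1. All these problems are convex quadratics with sample gradients of rank at most $\rho$. They satisfy Assumptions 1–3, including both 2(a) and 2(b), with $\zeta=0$.*

**Remark 3.** Under 2(b), (4) and (5) match the first two terms of (3) for every frozen shape. The third term is of lower order in $T$ than the first. In the setting of Corollary 1, the prices of frozen low-rank decomposition, frozen BKD and KSD are therefore $\Theta(k)$, $\Theta(\sqrt k)$ and $\Theta(1)$.

**Remark 4.** By (ii), every linear decomposition with $mn/k$ parameters drawn independently of the loss has price $\Omega(k\rho/n)$. KSD with $z=\min\{n,k\rho\}$ has $P\le2+k\rho/n$, so it is optimal in this class. Also, (4) proves that long reset intervals slow convergence, which Li et al. inferred from an upper bound. For $S=T$, the averaged gradient need not tend to zero.

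## 5 Related Work

### 5.1 Low-Rank Decomposition

Low-rank updates with a seeded random factor go back to Konečný et al. (2016). Malinovsky et al. (2024) proved convergence for chains of such updates with one factor frozen, at a cost of $k$. Wang et al. (2026) analyze stochastic training of both factors, but bound the gradient with respect to the factors rather than $\nabla f$. Keeping a factor almost fixed through a large initialization is the lazy-training idea of Chizat et al. (2019).

The parameterization (1) is not new. Sums of Kronecker products appear in Zhang et al. (2021), Kronecker adapters in Edalati et al. (2022), and frozen random bases for full-rank updates in Albert et al. (2025). Inequality (2) is a form of the upper restricted isometry bound for low-rank matrices (Candès and Plan, 2011). Davis and Drusvyatskiy (2025) relate spectral-norm smoothness to the low stable rank of activations. Our contribution is the sharp dependence of the federated rate on the tile shape.

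### 5.2 Communication-Efficient Federated Learning

The closest results are FedSLoP (He et al., 2026), SSF (Zhu et al., 2026) and FedRaDA (Ji et al., 2026). Their analyses rest on isotropy of the random subspace, and their bounds grow polynomially with $k$. All rows of our table are isotropic, so Theorem 2 shows that isotropy alone cannot yield Corollary 1.

Error feedback removes $k$ from the leading stochastic term by using full-size client buffers (Fatkhullin et al., 2023). A term of order $k/R$ remains in the worst case (Huang et al., 2022). Unstructured sketches avoid the ambient dimension when the Hessian has small trace or intrinsic dimension (Yue et al., 2023; Shrivastava et al., 2024). We share their idea of exploiting limited curvature, and determine which factorized updates can do so.

## 6 Conclusion

FedMUD converges with linear speedup without assumptions on its factors, and the shape of its random factors determines the price of compression. Kronecker sums make this price constant when per-example gradients have low rank. We have not shown that the extra factor $P$ in $\nu^2$ under 2(a) is necessary. For small $\rho$, trained factors or AAD might also do better than our upper bound.

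## A Proof of Theorem 1

### A.1 Problem Formulation

Write $a=\alpha V$ and $u=U/\alpha$. The update is $M_ua$, where $M_u$ is linear in $a$. We include the increments of uncompressed layers in $a$, and $M_u$ is the identity on them. By Cauchy–Schwarz, $\|\sum_jV_j\otimes U_j\|\le\|V\|\|U\|$. Hence $\|M_u-M_{u'}\|\le\|u-u'\|$, where the norm of a linear map is its Euclidean operator norm.

A local step changes $a$ by $-\frac\gamma\lambda M_u^\top\nabla F_i$. If $U$ is trained, the step changes $u$ by at most $\frac{\gamma}{\lambda\alpha^4}\|a\|\|\nabla F_i\|$ in norm. Put
$$x=\gamma S\mathcal L\le\frac1{100},\qquad\theta=\frac{\gamma\mathcal LE}{\lambda}\le x,\qquad Z=\frac{\gamma\mathcal L\nu^2}{N}+\theta^2\Big(\zeta^2+\frac{\nu^2}{E}\Big),$$
so that $\varepsilon^2=\Delta/(\gamma T)+Z$.

In a cycle that starts at $w$, number the iterations $t=0,\dots,S-1$. Let $M$ be the initial map, and let $M_{i,t}$ and $a_{i,t}$ be the state of client $i$. Its model is $w_{i,t}=w+M_{i,t}a_{i,t}$, and its stochastic gradient there is $G_{i,t}$. We analyze an *auxiliary process* that differs from the algorithm in two ways.

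1. A dictionary that violates (2) is replaced by zero.
2. If $U$ is trained, all clients skip the update of $u$ at iteration $t$ whenever
$$\Sigma_t:=\frac{\gamma}{\alpha^4}\sum_{\tau\le t}\sum_i\|a_{i,\tau}\|\|G_{i,\tau}\|>\theta.$$

In this process $\|M_{i,t}-M\|\le\theta$ always holds, and $M_{i,t}$ is determined before the samples of iteration $t$ are drawn. Let $\mathcal E$ be the event that neither rule is ever used. On $\mathcal E$ the two processes coincide.

### A.2 Lemmas

We use the matrix deviation inequality of Liaw et al. (2017). Let $\Omega$ have $q$ independent isotropic rows whose subgaussian norms are bounded by a universal constant. Let $\mathcal T$ be a symmetric set with radius ${\rm rad}(\mathcal T)=\sup_{Y\in\mathcal T}\|Y\|$ and Gaussian width ${\rm wd}(\mathcal T)=\mathbb E\sup_{Y\in\mathcal T}\langle\Gamma,Y\rangle$, where $\Gamma$ is standard Gaussian. Then, with probability at least $1-2e^{-s^2}$,
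$$\sup_{Y\in\mathcal T}\big|\|\Omega Y\|-\sqrt q\|Y\|\big|\lesssim{\rm wd}(\mathcal T)+s\,{\rm rad}(\mathcal T).$$

**Lemma 1.** *There is a universal $C_1\ge3$ such that, for $\iota\ge1$, inequality (2) fails with probability at most $4e^{-\iota(q+\bar z)}$. It never fails if $\iota\ge z_1z_2$.*

*Proof.* Let the rows of $\Omega$ be the vectorized $\sqrt q\,u_j$. Put $\omega=k/z=\bar z/q$ and $s^2=\iota q(1+\omega)$.

For the Euclidean unit ball, the width is at most $\sqrt{qk}$ and $s^2\le2\iota qk$. This gives $\sum_j\langle u_j,Y\rangle^2\lesssim\iota k\|Y\|^2$.

For $\mathcal T=\{\|Y\|\le1,\ \sqrt\omega\|Y\|_*\le1\}$, the bound $\mathbb E\|\Gamma\|_{\rm op}\le2\sqrt{\bar z}$ gives width at most $2\sqrt q$. The squared radius is at most $\min\{1,1/\omega\}$, so $s\,{\rm rad}(\mathcal T)\le\sqrt{2\iota q}$. By homogeneity, $\sum_j\langle u_j,Y\rangle^2\lesssim\iota\max\{\|Y\|^2,\omega\|Y\|_*^2\}$.

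A union bound proves the first claim. The second follows from $\sum_j\|u_j\|^2\le3z_1z_2$. ∎

With our choice of $\iota$, each dictionary is replaced with probability at most $e^{-2}S\beta/(2bT)\le1/12$. The first rule is therefore ever used with probability at most $\beta/2$.

**Lemma 2.** *In the auxiliary process, $\frac12I\preceq\mathbb E[MM^\top]\preceq I$. With $C_0=2C_1+2$, every $M'$ with $\|M'-M\|\le1$ satisfies*
$$\|M'^\top y\|^2\le C_0\iota\Big(\|y\|^2+\min\Big\{k\|y\|^2,\frac kz\|y\|_*^2\Big\}\Big),\qquad\|M'a\|_\circ^2\le\mathcal L\|a\|^2. \tag{6}$$

*Proof.* On compressed layers, $\|M^\top y\|^2$ is the sum of $\sum_j\langle u_j,Y\rangle^2$ over the tiles $Y$ of $y$. For a unit $Y$ and an unmodified dictionary, $X=\sum_j\langle u_j,Y\rangle^2$ has $\mathbb EX=1$. Also $\mathbb EX^2\le3$, because the entries of $\sqrt q\,u$ have fourth moment at most 3. Replacement lowers the mean by at most $\sqrt{3/12}=\frac12$, which proves the first claim.

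For a layer $W$, the function $(\sum_{\text{tiles }Y}\|Y\|_*^2)^{1/2}$ is a norm. It equals $\|W\|$ if $W$ has rank one, since every tile then has rank at most one. By the singular value decomposition and the triangle inequality, it is at most $\|W\|_*$ in general. Now sum (2) over the tiles and use $\|M'^\top y\|^2\le2\|M^\top y\|^2+2\|y\|^2$. This gives the first part of (6). For AAD, $MM^\top$ is the average of two such operators, so the same bounds hold.

Finally, $\|d\|_\circ=\sup_{y\in\mathcal K}\langle y,d\rangle$, where $\mathcal K=\{y:\langle y,\cdot\rangle\le\|\cdot\|_\circ\}$. By Assumption 1 and duality, every $y\in\mathcal K$ has $\|y\|^2\le L$ and $\|y\|_*^2\le\rho L$. Thus $\|M'^\top y\|^2\le\mathcal L$ on $\mathcal K$, which gives the second part. ∎

Since $L\le\mathcal L$, Assumption 1 now shows that $\delta=\nabla f_i(w+M'a)-\nabla f_i(w)$ satisfies
$$\|M'^\top\delta\|\le\mathcal L\|a\|,\qquad\|\delta\|\le\mathcal L\|a\|. \tag{7}$$
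Under 2(b) the same holds for each sample loss.

In Lemmas 3–5, expectations are conditional on the history before the cycle. Let $g=\nabla f(w)$ and $h_i=\nabla f_i(w)-g$. Split the local direction $v_{i,t}=M_{i,t}^\top G_{i,t}$ as
$$v_{i,t}=M^\top g+M^\top h_i+e_{i,t}+s_{i,t}, \tag{8}$$
$$s_{i,t}=M_{i,t}^\top\big(G_{i,t}-\nabla f_i(w_{i,t})\big),\qquad e_{i,t}=M_{i,t}^\top\nabla f_i(w_{i,t})-M^\top\nabla f_i(w).$$
The $s_{i,t}$ have conditional mean zero and are orthogonal in $L^2$ across clients and times. By (7),
$$\|e_{i,t}\|\le\mathcal L\|a_{i,t}\|+\theta\|g+h_i\|. \tag{9}$$

**Lemma 3.** $\mathbb E\|s_{i,t}\|^2\le\nu^2+2\mathcal L^2\,\mathbb E\|a_{i,t}\|^2$.

*Proof.* Under 2(a), apply (6) to the noise. Under 2(b), isotropy cannot be applied directly, because $w_{i,t}$ depends on $M$. Let $\phi(\cdot)=\nabla F_i(\cdot,\xi)-\nabla f_i(\cdot)$ for the current sample, and write
$$s_{i,t}=M_{i,t}^\top\phi(w)+M_{i,t}^\top\big(\phi(w_{i,t})-\phi(w)\big).$$
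The vector $\phi(w)$ is independent of $M$, so the first term has second moment at most $(1+\theta)^2\sigma^2$. By (7), the second term is the conditionally centered version of a vector of norm at most $\mathcal L\|a_{i,t}\|$. The claim follows from $2(1+\theta)^2\le3$. ∎

**Lemma 4.** *Let*
$$A=\mathcal L^2\max_{t\le S}\frac1N\sum_i\mathbb E\|a_{i,t}\|^2,\qquad B=\max_{t<S}\frac1N\sum_i\mathbb E\|e_{i,t}\|^2,\qquad\Phi=x^2\|g\|^2+Z.$$
*Then $A\le5\Phi$ and $B\le12\Phi$.*

*Proof.* Both $A$ and $B$ are finite, by induction on $t$ using (8), (9) and Lemma 3. Since $\sum_ih_i=0$, (9) gives
$$B\le2A+2\theta^2(\|g\|^2+\zeta^2)\le2A+2\Phi.$$
Let $t_e=E\lfloor t/E\rfloor$ be the time of the last aggregation. Then
$$a_{i,t}=-\gamma\sum_{\tau<t_e}\frac1N\sum_jv_{j,\tau}-\frac\gamma\lambda\sum_{t_e\le\tau<t}v_{i,\tau}.$$
Insert (8), noting that the $h_j$ cancel in the first sum. Averaged over $i$, the four resulting parts have second moments at most
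$$\gamma^2S^2\|g\|^2,\qquad\frac{\gamma^2E^2\zeta^2}{\lambda^2},\qquad\gamma^2S^2B,\qquad\gamma^2\Big(\frac SN+\frac E{\lambda^2}\Big)(\nu^2+2A).$$
The first two bounds use Lemma 2, the third uses the triangle inequality in $L^2$, and the fourth uses orthogonality and Lemma 3. Therefore
$$A\le4(\Phi+x^2B+4x^2A)\le4(1+2x^2)\Phi+24x^2A.$$
Both claims follow from $x\le1/100$. ∎

**Lemma 5.** *The model $w^+$ at the end of the cycle satisfies*
$$\mathbb Ef(w^+)\le f(w)-\tfrac15\gamma S\|g\|^2+10\gamma SZ.$$

*Proof.* We have $w^+=w+M_Sa_S$ with $\|M_S-M\|\le\theta$. Here $a_S=-\gamma S(M^\top g+\bar e+\bar s)$, where the bars average over clients and iterations. Assumption 1 and (6) give
$$f(w^+)-f(w)\le\langle M^\top g,a_S\rangle+\theta\|g\|\|a_S\|+\frac{\mathcal L}2\|a_S\|^2\le\langle M^\top g,a_S\rangle+\frac{\theta^2}{2\mathcal L}\|g\|^2+\mathcal L\|a_S\|^2.$$
Moreover, $\mathbb E\langle M^\top g,\bar s\rangle=0$, $\mathbb E\|\bar e\|^2\le B$ and $\mathbb E\|\bar s\|^2\le(\nu^2+2A)/(NS)$. Hence
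$$\mathbb E\langle M^\top g,a_S\rangle\le\frac{\gamma S}2\big(B-\mathbb E\|M^\top g\|^2\big)\le\gamma S\Big(\frac B2-\frac{\|g\|^2}4\Big),$$
$$\mathcal L\,\mathbb E\|a_S\|^2\le3\gamma S\big(x\|g\|^2+xB+Z+2xA\big).$$
Also $\theta^2/(2\mathcal L)\le\gamma Sx/2$. By Lemma 4, the expected change divided by $\gamma S$ is at most
$$-(\tfrac14-\tfrac72x)\|g\|^2+(6+66x)\Phi+3Z\le-\tfrac15\|g\|^2+10Z.\qquad∎$$

### A.3 Proof of Theorem 1

Let $\operatorname{avg}$ denote the expectation of the mean over the $T/S$ cycles of the auxiliary process. Summing Lemma 5 and then using Lemma 4 gives
$$\operatorname{avg}\|g\|^2\le\frac{5\Delta}{\gamma T}+50Z\le50\varepsilon^2,\qquad\operatorname{avg}A\le6\varepsilon^2.$$
The map defined by the client-averaged dictionary is within $\theta$ of $M$. So (7) gives $\mathbb E\|\nabla f(\bar w^t)\|^2\le2\|g\|^2+2A$ within a cycle. The auxiliary process thus has $\mathbb E\mathcal G_T\le112\varepsilon^2$, and the algorithm has $\mathbb E[\mathbf 1_{\mathcal E}\mathcal G_T]\le112\varepsilon^2$.

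Next we bound the probability of the second rule. By (7),
$$\frac1N\sum_i\mathbb E\|G_{i,t}\|^2\le\sigma^2+2(\|g\|^2+\zeta^2)+2A.$$
Apply Markov's inequality to $\Sigma_{S-1}$ in each cycle, and then Cauchy–Schwarz. The rule is ever used with probability at most
$$\frac{\gamma NT}{\alpha^4\theta}\cdot\frac{\sqrt6\,\varepsilon}{\mathcal L}\sqrt{\sigma^2+2\zeta^2+112\varepsilon^2}\le\frac{26\lambda NR\,\varepsilon(\varepsilon+\sigma+\zeta)}{\alpha^4\mathcal L^2}\le\frac\beta2.$$
Hence $\Pr(\mathcal E)\ge1-\beta$. Bound (3) follows from the choice
$$\gamma=\min\Big\{\frac1{100S\mathcal L},\ \sqrt{\frac{N\Delta}{\mathcal L\nu^2T}},\ \Big(\frac{\lambda^2\Delta}{\mathcal L^2E^2(\zeta^2+\nu^2/E)T}\Big)^{1/3}\Big\}.$$

For statement 1, let $c_i$ be the average of the $E$ extra stochastic gradients at $w$, and let $\bar c$ be their mean over clients. The correction replaces $h_i$ in (8) by $h_i-c_i+\bar c$. These vectors sum to zero, are independent of $M$, and have client-averaged second moment at most $\sigma^2/E$. The last term of (9) is absent because $U$ is frozen. The proof uses no other property of the $h_i$.

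For statement 2, the event (2) is invariant under signed permutations of the rows and columns of the tile. Under the conditioned law, sign flips therefore make the off-diagonal entries of $\mathbb E\sum_j{\rm vec}(u_j){\rm vec}(u_j)^\top$ vanish. Its diagonal entries are exactly 1. So Lemma 2 holds with $\iota=1$, and neither rule is ever used. ∎

## B Proof of Proposition 1

Define
$$\|d\|_\circ=\sqrt L\,\sup\{\langle y,d\rangle:\ \|y\|\le1,\ \text{every layer of }y\text{ has rank at most }2\rho_0\}.$$
Every such $y$ has $\|y\|_*^2\le2\rho_0$. Hence $\|d\|_\circ^2\le L\min\{\|d\|^2,2\rho_0\|d\|_{\rm op}^2\}$.

Let $F$ be a per-example loss. By Rademacher's theorem, $\nabla F$ is differentiable almost everywhere, with a symmetric derivative $H$ of norm at most $L$. Each $Hd$ is a limit of scaled differences of two gradients, so its layers have rank at most $2\rho_0$. The orthogonal projection $\Pi$ onto the range of $H$ therefore satisfies $\sqrt L\|\Pi d\|\le\|d\|_\circ$. By symmetry $H=\Pi H\Pi$, and so
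$$|\langle d',Hd\rangle|\le L\|\Pi d'\|\|\Pi d\|\le\|d'\|_\circ\|d\|_\circ.$$
The Hessian of a mollification of $F$ is an average of such $H$, so it obeys this bound everywhere. Integrating along a segment and letting the mollification width tend to zero gives the inequality of Assumption 1 for $F$. Averaging extends it to minibatches and to $f_i$. ∎

## C Proof of Theorem 2

All clients have the same loss. It depends only on $y=\Pi w$, where $\Pi$ projects onto the $D$ entries of a submatrix:

- in case (i), a submatrix of one tile with sides $\bar z$ and $\min\{\rho,z\}$;
- in case (ii), an $m\times\rho$ submatrix;
- in case (iii), a $\rho\times\rho$ submatrix.

The seminorm $\|d\|_\circ=\sqrt L\|\Pi d\|$ is admissible in Assumption 1, and all Hessians below lie between $0$ and $L\Pi$. In cases (i) and (ii), one cycle moves $y$ within a subspace of dimension at most $D/\Lambda$. Write $y_t=\Pi\bar w^t$.

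### C.1 Proof of (4)

Let $J=\lfloor\Lambda/4\rfloor-1\ge\Lambda/8$, $\bar n=\lceil T/(JS)\rceil$ and $\mu=L/(2\bar n)$. For a unit vector $\mathbf e$, write $y=y^\parallel\mathbf e+y^\perp$ and set
$$f=\frac L2\|y^\perp\|^2+\frac\mu2(y^\parallel-y^\star)^2,\qquad y^\star=\sqrt{2\Delta/\mu}.$$

We first show that, for two times at most $JS$ apart, the difference $v$ of the two values of $y$ satisfies
$$|v^\parallel|\le\varrho\|v^\perp\|, \tag{10}$$
where $\varrho$ depends only on $\mathbf e$, the subspaces and the two times.

In cases (i) and (ii), draw $\mathbf e$ uniformly from the sphere. The vector $v$ lies in the sum of at most $J+1$ cycle subspaces. This sum has dimension $j\le D/4$ and is independent of $\mathbf e$. If $\mathbf e'$ is the projection of $\mathbf e$ onto it, then (10) holds with $\varrho^2=\|\mathbf e'\|^2/(1-\|\mathbf e'\|^2)$. Given the subspaces, this is a ratio of independent chi-squared variables, with mean $j/(D-j-2)\le\frac12$.

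In case (iii), take $\mathbf e=I_\rho/\sqrt\rho$. The rank of $v$ is at most $(J+2)r\le\rho/2$. So $|v^\parallel|^2\le\|v\|_*^2/\rho\le\|v\|^2/2$, and (10) holds with $\varrho=1$.

Now fix a residue class $t_1<\dots<t_h$ of $\{0,\dots,T-1\}$ modulo $JS$, so that $h\le\bar n$. Put $t_0=0$, and let $\varrho_j$ belong to the pair $(t_{j-1},t_j)$. By Markov's inequality, $\sum_j\varrho_j^2\le h$ with probability at least $\frac12$. Let $X=\sum_j\|y_{t_j}^\perp\|^2$. On this event, (10), $y_0=0$ and Cauchy–Schwarz give $\max_j|y^\parallel_{t_j}|\le2\sqrt{hX}$. There are two possibilities.

- All $y^\parallel_{t_j}\le y^\star/2$. Then every squared gradient in the class is at least $\mu\Delta/2$.
- Some $y^\parallel_{t_j}>y^\star/2$. Then the squared gradients sum to at least $L^2X\ge L^2\Delta/(8\mu h)\ge h\mu\Delta/2$.

Summing over the classes bounds $\mathcal G_T$ from below by a function of $\mathbf e$ and the subspaces alone. Its expectation is at least
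$$\frac{\mu\Delta}4=\frac{L\Delta}{8\bar n}\ge\frac{L\Delta}{128}\min\Big\{1,\frac{\Lambda S}T\Big\}.$$
Some fixed $\mathbf e$ attains this value. ∎

### C.2 Proof of (5)

In each cycle let $Q=\sum_j(\Pi u_j)(\Pi u_j)^\top$, with the $u_j$ placed on the chosen tile. It has rank at most $q$ and $\mathbb EQ=I_D$. Its law is invariant under signed permutations of the rows and columns of the submatrix. Hence $\mathbb E\varphi(Q)$ is a multiple of the identity for each spectral function $\varphi$ used below. We also use $(1-s)^{2j}\ge1-2js$ for real $s$ and integers $j\ge0$.

*Small step sizes.* Take the noiseless loss $\frac\mu2(y^{(1)}-y^\star)^2$ of a single entry, with $\mu=\min\{L,1/(4\gamma T)\}$ and $y^\star=\sqrt{2\Delta/\mu}$. Within a cycle, $j$ steps multiply the expected squared error by $\mathbb E(1-\gamma\mu Q_{11})^{2j}\ge1-2j\gamma\mu$. The product of these factors over all cycles is at least $1-2\gamma\mu T\ge\frac12$. Therefore
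$$\mathbb E\mathcal G_T\ge\mu\Delta=\min\{L\Delta,\ \Delta/(4\gamma T)\}. \tag{11}$$
This proves (5) if $\gamma LT\le\frac14$.

*Large step sizes.* Let $\gamma LT>\frac14$. Take $F(w,\xi)=\frac L2\|y\|^2+\langle\xi,y\rangle$ with $\xi\sim\mathcal N(0,\frac{\sigma^2}DI_D)$. The dynamics are linear, so
$$y_{t+1}=(I-\gamma LQ)y_t-\gamma Q\bar\xi_t,$$
where $\bar\xi_t$ is the mean of $N$ samples. Let $\kappa$ be uniform among the $q$ largest eigenvalues of $Q$, so that $\mathbb E\kappa=D/q=\Lambda$. Then $X_j=\mathbb E\|y_{jS}\|^2$ satisfies
$$X_{j+1}=\Big(1-\frac{\mathbb E[1-(1-\gamma L\kappa)^{2S}]}\Lambda\Big)X_j+\frac{\gamma^2\sigma^2}{N\Lambda}\,\mathbb E\Big[\kappa^2\sum_{i<S}(1-\gamma L\kappa)^{2i}\Big].$$
Put $\chi=2S\gamma L\Lambda$. The first expectation is at most $\min\{1,\chi\}$.

For the second, use $\sum_{i<S}(1-s)^{2i}\ge S/(1+2Ss)$ for $s\ge0$. If $s\ge\frac12$, the term $i=0$ suffices. If $0<s<\frac12$, the sum is at least $(1-e^{-2Ss})/(2s)$, and $1-e^{-v}\ge v/(1+v)$. By convexity in $\kappa$, the second expectation is thus at least $\Lambda^2S/(1+\chi)$. It follows that
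$$X_{j+1}\ge(1-\pi)X_j+\pi X_\infty,\qquad\pi=\frac{\min\{1,\chi\}}\Lambda,\qquad X_\infty=\frac{\gamma\Lambda\sigma^2}{4NL}.$$

With $K=T/S$ we have $\pi K=\min\{K/\Lambda,2\gamma LT\}\ge\frac12$. So $X_j\ge(1-e^{-1/4})X_\infty\ge X_\infty/5$ for $j\ge K/2$, which covers at least a third of the cycles. During a cycle the component of $y$ in $\ker Q$ does not move. Hence $\mathbb E\|y_t\|^2\ge(1-1/\Lambda)X_j\ge X_j/2$ throughout cycle $j$, and
$$\mathbb E\mathcal G_T\ge\frac{L^2X_\infty}{30}=\frac{\gamma\Lambda L\sigma^2}{120N}. \tag{12}$$
The larger of the bounds (11) and (12) is at least their geometric mean, $\sqrt{\Lambda L\Delta\sigma^2/(480NT)}$. ∎
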